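\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{{\bf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\bP}{{\mathbf P}}
\def\Var{{\rm Var}}
\def\Bin{{\rm Bin}}
\numberwithin{equation}{section}

\begin{document}

\title[Many truncation thresholds]{Tail index estimation for data truncated at many unknown thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{C11} proved asymptotic normality of the Hill estimator for data truncated at one unknown threshold. We determine how far such a result can be extended when the sample mixes $K$ unknown thresholds and the truncated observations are not marked. We assume a second order von Mises condition with exponent $r$, overshoots of size at most $\ell$, and a sufficiently high threshold for a fixed fraction of the sample. Let $k=n^{2r/(2r+1)}$ and $b=(n/k)^{1/\alpha_1}$, where $\alpha_1$ is the largest admissible tail index, and suppose that $\ell=o(b)$. The rate $k^{-1/2}$, which is optimal without truncation, is attainable if and only if $K=O(\min\{\sqrt{b/\ell},\sqrt k\log k\})$. For $k$ of smaller order, and with $o$ in place of $O$, an explicit estimator that uses the bounds $K$ and $\ell$ has Hill's normal limit. Beyond the critical number we find the minimax rate for $\ell=0$ and $K\le n^{1-\epsilon}$. For $\ell=1$ we find its exponent, provided that the overshoot law may depend on the threshold and the highest threshold truncates $O(1)$ observations.
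\end{abstract}

\keywords{heavy tails, truncation, Hill estimator, asymptotic normality, minimax lower bound, Laguerre polynomials}
\maketitle

\section{Introduction}
The index $\alpha$ of a regularly varying tail is usually estimated from the largest values $X_{(1)}\ge\ldots\ge X_{(k)}$ in a sample of size $n$, most often through the statistic
$$
h(k,n):=\frac1k\sum_{i=1}^k\log\frac{X_{(i)}}{X_{(k)}}
$$
of \cite{H75}. Suppose that the tail is Pareto up to a relative error of order $x^{-\alpha r}$, and put $k_*:=n^{2r/(2r+1)}$. For $1\ll k\ll k_*$ one has
\begin{equation}\label{hill}
\sqrt k\left(h(k,n)-\frac1\alpha\right)\Longrightarrow N\left(0,\frac1{\alpha^2}\right),
\end{equation}
and no estimator converges uniformly faster than $k_*^{-1/2}$; see \cite{HW84}, \cite{D01} and \cite{BT15}.

Heavy-tailed quantities are often capped before they are recorded. In the model of \cite{CS12}, a value that exceeds an unknown threshold $M_n$ is replaced by $M_n$ plus a light-tailed overshoot. They proposed the Hill statistic with
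\begin{equation}\label{khat}
\hat k_n:=\left\lfloor n^{1-\beta}N(\gamma X_{(1)})^\beta\right\rfloor,\qquad N(x):=\#\{j\le n:X_j>x\},
\end{equation}
where $\beta,\gamma\in(0,1)$. \cite{C11} showed that \eqref{hill} holds for this random $k$, under conditions on the tail, the overshoot and the growth of $M_n$.

The motivating example in that paper is the limit that an internet service provider places on file sizes. Data pooled over many providers contain many such limits, and we ask how many can be tolerated. Let $(H_j,T_j,L_j)$ be i.i.d.\ copies of $(H,T,L)$, where $H$ has tail index $\alpha$ and is independent of $(T,L)$, the threshold $T$ takes at most $K$ values, and $0\le L\le\ell$. We observe only
\begin{equation}\label{model}
X_j:=H_j\one(H_j\le T_j)+(T_j+L_j)\one(H_j>T_j),\qquad 1\le j\le n .
\end{equation}
The earlier papers treat $K=1$. Their estimator can be inconsistent already for $K=2$ (see Section \ref{sec:practice}), so we pose the question for arbitrary estimators.

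The answer is expressed through
\begin{equation}\label{Kstar}
K_*(k):=\min\left\{\sqrt{b(k)/\ell},\ \sqrt k\log k\right\},\qquad b(k):=(n/k)^{1/\alpha_1},
\end{equation}
where $\alpha_1$ is the largest admissible index and $b/0:=\infty$. Assume a von Mises form of the second order condition, that $\ell=o(b(k))$, and that a fixed fraction of the sample has a threshold far above $X_{(k)}$. For $1\ll k\ll k_*$ and $K=o(K_*(k))$, we construct an estimator with the limit law in \eqref{hill} and a norming of order $\sqrt k$. Our main result, for $k=k_*$, is that the rate $k_*^{-1/2}$ is attainable \emph{if and only if} $K=O(K_*(k_*))$. For $\ell=1$ the critical number has order
$$
n^{1/(2\alpha_1(2r+1))}\quad\mbox{if }2\alpha_1r\ge1,\qquad\quad n^{r/(2r+1)}\log n\quad\mbox{if }2\alpha_1r<1,
$$
and for $\ell=0$ the second expression always applies. The two terms in \eqref{Kstar} correspond to two ways of hiding a threshold. Its overshoots can be lost among the nearby untruncated values, or it can truncate a single observation and so leave no cluster.

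Work on truncated tails, such as \cite{AMP06} and \cite{BFG16}, concerns one cutoff. \cite{BKS19} and \cite{ZDS20} allow the largest values to be corrupted or missing, whereas our thresholds may lie anywhere. For $\ell=0$, \eqref{model} is random censoring, but the estimators of \cite{EFG08} and their successors need the censoring indicators. We know of no earlier bounds for \eqref{model} in terms of $K$.

Several of our tools come from other problems. The closest is the Gaussian location model with one-sided contamination of \cite{CDRV21}, in which the parametric rate survives about $\sqrt B$ outliers among $B$ observations and no more. The first term in \eqref{Kstar} is the counterpart of that bound, and we attain it with the clipping of \cite{H64}. The logarithm in the second term comes from polynomial approximation, as in the estimation of support size by \cite{VV11} and \cite{WY19}. Laguerre polynomials appear in a related problem in \cite{JPW20}. Lower bounds by moment matching go back to \cite{LNS99}, and our random threshold laws are neutral to the right in the sense of \cite{D74}.

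Section \ref{sec:normal} introduces the estimator and proves its asymptotic normality. Section \ref{sec:critical} shows that \eqref{Kstar} cannot be improved at $k=k_*$. Section \ref{sec:beyond} describes the loss of accuracy for larger $K$, and Section \ref{sec:practice} discusses the use of the results and their limits.

\section{Asymptotic normality with many thresholds}\label{sec:normal}
Fix $0<\alpha_0<\alpha_1<\infty$, $r>0$, $D>0$ and $w\in(0,1)$. The integer $K\ge1$ and the numbers $\ell\ge0$ and $p\ge0$ may depend on $n$. Let $\cP_n$ be the class of models \eqref{model} with the following properties.

{\bf Assumption A:} For some $\alpha\in[\alpha_0,\alpha_1]$, some measurable $a\ge0$ and all $x\ge1$,
$$
P(H>x)=\exp\left\{-\int_1^xa(y)\frac{dy}y\right\},\qquad|a(x)-\alpha|\le Dx^{-\alpha r}.
$$

{\bf Assumption B:} $T$ takes at most $K$ values in $[1,\infty]$. The largest of them, $M$, satisfies $P(T=M)\ge w$ and $P(H>M)\le p$.

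{\bf Assumption C:} $0\le L\le\ell$.

Assumption A is the usual kind of condition in the minimax theory cited above. The thresholds other than $M$ have arbitrary positions and weights, and the law of $L$ may depend on $T$. In this section limits are taken along an arbitrary sequence of models from $\cP_n$, so all statements are uniform over the class. The letters $c,C$ denote positive constants that do not depend on $n$.

The estimator uses $K$, $\ell$, an integer $k\le n$ and a number $\omega\ge1$. Put
$$
u:=X_{(k)},\qquad B:=\lfloor\min(u/\ell,k^2)\rfloor,\qquad\mu:=k/B,\qquad y_i:=ue^{i/B}.
$$
Call $(y_{i-1},y_i]$ the $i$th cell. It is reached by $R_i:=N(y_{i-1})$ observations and contains $Y_i:=N(y_{i-1})-N(y_i)$ of them. For $i\in I:=\{5K+1,\ldots,5K+B\}$ we define a score $g_i$ on the nonnegative integers.

In the \emph{dense case} $\mu\ge1/\omega$, let $\tilde q$ be a median of $Y_i/R_i$, $1\le i\le5K$, and set
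$$
S:=\omega\sqrt\mu,\qquad g_i(j):=\max\{-S,\min(j-R_i\tilde q,S)\}.
$$
In the \emph{sparse case} $\mu<1/\omega$, let $d:=\lceil\min\{1/(\omega\sqrt\mu),(\log k)/20\}\rceil$, and set
$$
S:=\frac1d,\qquad g_i(j):=\frac{(-2)^j}{2d}\left\{\binom dj-\binom{2d}j\right\}.
$$
In both cases let
$$
G_i(q):=\sum_{j=0}^{R_i}g_i(j)\binom{R_i}jq^j(1-q)^{R_i-j},\qquad\Psi(q):=\sum_{i\in I}\{g_i(Y_i)-G_i(q)\}.
$$
With $\hat q$ the smallest zero of $\Psi$ in $(0,1)$, define
$$
\hat\alpha:=-B\log(1-\hat q),\qquad\tilde k:=\hat q\sum_{i\in I}R_i.
$$
If any step is undefined, put $\hat\alpha=\tilde k=1$. The statistic $\tilde k$ estimates the number of untruncated observations in the cells indexed by $I$.

\begin{theorem}\label{t1}
Suppose that $k\to\infty$, $\omega\to\infty$, $np=o(k)$ and
\begin{equation}\label{eps}
\vep_n:=\frac{\omega K}{K_*(k)}+\sqrt k\left(\frac kn\right)^r=o\left(\min\left\{\sqrt k,\sqrt{b(k)/\ell}\right\}\right).
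\end{equation}
Under assumptions A, B and C, we have $ck\le\tilde k\le Ck$ with probability tending to one, and
\begin{equation}\label{clt}
\alpha\sqrt{\tilde k}\left(\frac1{\hat\alpha}-\frac1\alpha\right)=Z_n+O_p(\vep_n),\qquad Z_n\Longrightarrow N(0,1).
\end{equation}
In particular, if $1+np\ll k\ll k_*$, $K=o(K_*(k))$ and $\omega=(K_*(k)/K)^{1/2}$, then the left side of \eqref{clt} is asymptotically standard normal.
\end{theorem}

The plan is to read the cells from left to right, so that each count is binomial given the earlier ones. Lemma \ref{l1} shows that in all but $2K$ cells the success probability is close to $q_*:=1-e^{-\alpha/B}$. Lemma \ref{l2} shows that the score behaves like the count in those cells, and has a small mean in every cell. The theorem then follows by linearizing $\Psi$.

The hypotheses of Theorem \ref{t1} are in force for the rest of the section. They imply $k=o(n)$ and $\ell=o(b(k))$. Call the $i$th cell \emph{clean} if $T$ has no value in $(y_{i-1}-\ell,y_i]$, and put
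$$
q_i:=P(X\le y_i\mid X>y_{i-1}),\qquad J:=\left\{q:|q-q_*|\le q_*\min(1,\mu^{-1/2})\right\},
$$
where $X$ is a generic observation and the $y_i$ are treated as constants.

\begin{lemma}\label{l1}
With probability tending to one,
\begin{equation}\label{loc}
c(n/k)^{1/\alpha}\le u\le C(n/k)^{1/\alpha},\qquad ck\le N(u)<k.
\end{equation}
Conditionally on $(u,N(u))$, and uniformly over the values in \eqref{loc}, the following hold for the first $5K+B$ cells.
\begin{enumerate}
\item[(i)] $\vep_n=o(\min\{\sqrt k,\sqrt B\})$, $K=o(B)$ and $KS=O(\sqrt k\,\vep_n)$.
\item[(ii)] For some constant $c_1>0$, the probability that all $R_i\ge c_1k$ tends to one.
\item[(iii)] At most $2K$ cells are not clean. For the clean ones, $q_i=q_*\{1+O((k/n)^r)\}$, and $q_i\in J$ for large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assumption A gives $P(H>x)\asymp x^{-\alpha}$ on $[1,\infty)$. Hence $np=o(k)$ implies $M\gg(n/k)^{1/\alpha}$. For $x<M$,
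$$
wP(H>x)\le P(X>x)\le P(H>x-\ell).
$$
For each fixed $\lambda>0$, the mean of $N(\lambda(n/k)^{1/\alpha})$ therefore lies eventually between $c\lambda^{-\alpha}k$ and $C\lambda^{-\alpha}k$, with $c,C$ free of $\lambda$. Chebyshev's inequality, for one small and one large $\lambda$, gives \eqref{loc}.

By \eqref{loc}, $B\ge c\min\{b(k)/\ell,k^2\}\ge cK_*(k)^2$. This gives the first claim of (i), and then $K\le\vep_nK_*(k)=o(B)$. The third claim follows from $S\le\omega\sqrt\mu+20/\log k$, which holds in both cases.

Given $(u,N(u))$, the exceedances of $u$ are i.i.d.\ with the law of $X$ given $X>u$. By (i) the cells lie in $(u,e^2u]$, and $P(X>e^2u\mid X>u)\ge c$. This proves (ii).

Each cell has length at least $u/B\ge\ell$, so an interval $[t,t+\ell]$ meets at most two cells. In a clean cell, $P(X>x)=P(H>x)P(T>y_i)$ for $y_{i-1}\le x\le y_i$. Hence
$$
-\log(1-q_i)=\int_{y_{i-1}}^{y_i}a(x)\frac{dx}x=\frac{\alpha+O((k/n)^r)}B .
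$$
Finally, $(k/n)^r\le\vep_n/\sqrt k=o(\min(1,\mu^{-1/2}))$ by (i). This proves (iii).
\end{proof}

From now on we condition on values of $(u,N(u))$ that satisfy \eqref{loc}. All bounds are uniform in these values. Given $Y_1,\ldots,Y_{i-1}$, the count $Y_i$ is $\Bin(R_i,q_i)$.

\begin{lemma}\label{l2}
There is an event determined by $Y_1,\ldots,Y_{5K}$, with probability tending to one, on which the following hold for large $n$, uniformly in $i\in I$ and in the value of $R_i$.
\begin{enumerate}
\item[(i)] Uniformly in $q\in J$, with $Z\sim\Bin(R_i,q)$ and $g_i$ held fixed,
$$
\Var\{g_i(Z)-Z\}=o(\mu),\qquad G_i'(q)=R_i(1+o(1)).
$$
\item[(ii)] $|g_i|\le S+9k^{1/8}$. If $R_i\ge c_1k$, then $|G_i(q)|\le2S$ for all $q\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g,G,R$ for $g_i,G_i,R_i$. For $q\in J$ we have $kq\le2\alpha\mu$ and $k|q-q_*|\le\alpha\sqrt\mu$. We shall use the identity
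\begin{equation}\label{deriv}
G'(q)=R\,E\{g(Z'+1)-g(Z')\},\qquad Z'\sim\Bin(R-1,q).
\end{equation}

\emph{Dense case.} Here $S\ge\sqrt\omega\to\infty$, and (ii) is obvious. The event is $\{k|\tilde q-q_*|\le S/4\}$. If it fails, then at least $5K/2$ of the first $5K$ cells, and hence at least $K/2$ clean ones, satisfy $k|Y_j/R_j-q_*|>S/4$. For a clean cell with $R_j\ge c_1k$, Chebyshev's inequality bounds the conditional probability of this by $C\mu/S^2=C/\omega^2$. By Markov's inequality and Lemma \ref{l1}(ii), the event has probability tending to one.

On the event, $R|q-\tilde q|\le S/2$ for $q\in J$, so
$$
|g(j)-j+R\tilde q|\le|j-Rq|\,\one(|j-Rq|>S/2)\le2(j-Rq)^2/S.
$$
The fourth central moment of $Z$ is at most $C(\mu^2+\mu)$. Therefore
$$
\Var\{g(Z)-Z\}\le C(\mu+1)/\omega^2\le C\mu/\omega .
$$
The increment in \eqref{deriv} lies in $[0,1]$, and equals $1$ when $|Z'-EZ'|\le S/2-2$. That has probability $1-O(\omega^{-2})$, which proves (i).

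\emph{Sparse case.} We take the sure event. Here $d\sqrt\mu\le1/\omega+\sqrt\mu\to0$. The function $\Delta(j):=g(j)-j$ vanishes at $0$ and $1$. From $|g(j)|\le2^j\binom{2d}j/(2d)$ we get $|g|\le9^d\le9k^{1/8}$, and $|\Delta(j)|\le2(4d)^{j-1}$ for $j\ge2$. For $q\in J$, both $P(Z=j)$ and $P(Z'=j)$ are at most $(2\alpha\mu)^j/j!$. Summing over $j$ gives
$$
E\Delta(Z)^2=O(d^2\mu^2)=o(\mu),\qquad E|\Delta(Z'+1)-\Delta(Z')|=O(d\mu)=o(1),
$$
and (i) follows.

The Laguerre polynomials $\mathcal L_d(x)=\sum_j\binom dj(-x)^j/j!$ satisfy $|\mathcal L_d(x)|\le e^{x/2}$ for $x\ge0$; see (7.21.3) in \cite{S75}. So if $\Pi$ is Poisson with any mean $\lambda$, then
$$
|Eg(\Pi)|=\frac{e^{-\lambda}}{2d}\left|\mathcal L_d(2\lambda)-\mathcal L_{2d}(2\lambda)\right|\le\frac1d .
$$
The total variation distance between $\Bin(R,q)$ and the Poisson law with mean $Rq$ is at most $Rq^2$ \citep{L60}. For $q\le k^{-3/4}$ this gives $|G(q)|\le1/d+18k^{-3/8}$. For $q>k^{-3/4}$ we have $Rq\ge c_1k^{1/4}\ge4d$. Since $g$ vanishes above $2d$, Chebyshev's inequality then gives $|G(q)|\le36k^{1/8}/(Rq)\le Ck^{-1/8}$. As $d=O(\log k)$, both bounds are eventually below $2/d$.
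\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $\bar k:=q_*\sum_{i\in I}ER_i$. Then $\bar k\asymp k$, and $q_*\sum_{i\in I}R_i=\bar k+O_p(\sqrt k)$ because $\Var(R_i)\le k$. Let $I_0$ index the clean cells in $I$, and write
\begin{align*}
\Psi(q_*)={}&\sum_{I_0}(Y_i-R_iq_i)+\sum_{I_0}\{g_i(Y_i)-G_i(q_i)-Y_i+R_iq_i\}\\
&+\sum_{I\setminus I_0}\{g_i(Y_i)-G_i(q_i)\}+\sum_I\{G_i(q_i)-G_i(q_*)\}\\
=:{}&A_1+A_2+A_3+A_4 .
\end{align*}
The first three terms are sums of martingale differences. Thus
$$
\Var(A_1)=\sum_{I_0}q_i(1-q_i)ER_i\sim\bar k
$$
by Lemma \ref{l1}. The term $A_1$ is also a sum of $N(u)$ i.i.d.\ centered variables, one for each exceedance of $u$, bounded by $1+\sum_{I_0}q_i=O(1)$. Hence $A_1/\sqrt{\bar k}\Longrightarrow N(0,1)$.

On the event of Lemma \ref{l2}, the second moment of $A_2$ given $Y_1,\ldots,Y_{5K}$ is $o(B\mu)=o(k)$. That of $A_3$ is at most $2K(S+9k^{1/8})^2$. Since $\sqrt Kk^{1/8}\le K/\log k+k^{1/4}\log k$, Lemma \ref{l1}(i) gives $A_3=O_p(\sqrt k\,\vep_n)+o_p(\sqrt k)$. With probability tending to one, the clean cells contribute $O(k(k/n)^r)$ to $A_4$ by Lemma \ref{l2}(i), and the others contribute at most $8KS$ by Lemma \ref{l2}(ii). Altogether,
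\begin{equation}\label{psi}
\Psi(q_*)=A_1+O_p(\sqrt k\,\vep_n)+o_p(\sqrt k).
\end{equation}

Uniformly on $J$ we have $\Psi'=-(1+o_p(1))\bar k/q_*$. Between $q_*$ and either end of $J$, the function $\Psi$ therefore changes by an amount of order $\sqrt k\min\{\sqrt k,\sqrt B\}$, which dominates \eqref{psi}. So with probability tending to one, $\Psi$ has exactly one zero in $J$ and is positive at the left end of $J$. That zero is $\hat q$, because $\Psi$ is nonincreasing on $[0,1]$ in the dense case, and $J=[0,2q_*]$ in the sparse case. It follows that
$$
\hat q/q_*-1=(1+o_p(1))\Psi(q_*)/\bar k=o_p(1),\qquad\tilde k=(1+o_p(1))\bar k.
$$
Since $Bq_*\sim\alpha$, the mean value theorem gives $\alpha/\hat\alpha-1=-(1+o_p(1))\Psi(q_*)/\bar k$. Now \eqref{psi} yields \eqref{clt}.
\end{proof}

\section{The critical number of thresholds}\label{sec:critical}
We measure the best possible accuracy by
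$$
\cR_n:=\inf\Big\{\delta>0:\ \sup_{\cP_n}P(|\check\alpha-\alpha|>\delta)\le1/4\mbox{ for some estimator }\check\alpha\Big\}.
$$
The estimator may use all the parameters that define $\cP_n$.

\begin{theorem}\label{t2}
Suppose that $np=o(k_*)$ and $\ell=o(b(k_*))$. Then $\cR_n\ge ck_*^{-1/2}$ for large $n$, and
$$
\cR_n=O(k_*^{-1/2})\quad\mbox{if and only if}\quad K=O(K_*(k_*)).
$$
The same holds for the subclass in which $L$ is independent of $(H,T)$ and is either zero or uniform on $(0,\ell)$.
\end{theorem}

The bound $\cR_n\ge ck_*^{-1/2}$ is the classical one of \cite{HW84}. Sufficiency of the condition on $K$ comes from Lemma \ref{l3}. For necessity, Lemma \ref{l4} reduces the problem to hiding a change of the index on a finite interval. Lemmas \ref{l5} and \ref{l7} do this in two ways, one for each term in \eqref{Kstar}.

\begin{lemma}\label{l3}
If $k\to\infty$, $np=o(k)$ and \eqref{eps} holds with $\omega=1$, then
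$$
\cR_n=O\left(\frac1{\sqrt k}+\frac K{\sqrt k\,K_*(k)}+\Big(\frac kn\Big)^r\right).
$$
\end{lemma}

\begin{proof}
Otherwise the ratio of $\cR_n$ to this bound tends to infinity along a subsequence. Let $\omega\to\infty$ more slowly than the ratio, and slowly enough for \eqref{eps}. Theorem \ref{t1} then gives $\hat\alpha-\alpha=o_p(\cR_n)$ uniformly over $\cP_n$, which contradicts the definition of $\cR_n$.
\end{proof}

In the lower bounds we write $\alpha:=\alpha_1$, $\eta:=\alpha_0^2/100$ and $m:=\lceil\log n\rceil$. Define $c_0$ by $c_0^{2+1/r}=\eta D^{1/r}$. Given $\delta\to0$ with $\delta\ge c_0k_*^{-1/2}$, let $\alpha':=\alpha-\delta$, and define $v,v'$ by
$$
Dv^{-\alpha r}=\delta,\qquad n(v')^{-\alpha}=\eta\delta^{-2}.
$$
Then $(v'/v)^\alpha=(\delta\sqrt{k_*}/c_0)^{2+1/r}\ge1$. Let $H^0$ correspond to $a\equiv\alpha$. Let $H^1$ correspond to $a=\alpha$ on $[1,v]$ and $a=\alpha'$ on $(v,\infty)$. For large $n$ they satisfy Assumption A, with indices $\alpha$ and $\alpha'$.

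We describe the law of $T$ by its finite values $x$ and their \emph{strengths} $P(T=x\mid T\ge x)$. The remaining mass is put at $\infty$. Assumption B holds if there are fewer than $K$ finite values and their strengths sum to at most $1-w$.

For $\iota=0,1$ we shall choose the law of $(T,L)$ at random, and then draw the sample with $H=H^\iota$. Let $\bP_\iota$ be the resulting probability. Under $\bP_0$, the process $x^\alpha\#\{j:H_j>x\}/n$ is a martingale in $x$ with mean one, and its variance at $v'$ is at most $\delta^2/\eta$. By Kolmogorov's inequality, with probability tending to one,
\begin{equation}\label{env}
\#\{j:H_j>x\}\le2nx^{-\alpha}\qquad\mbox{for all }x\in[1,v'].
\end{equation}

\begin{lemma}\label{l4}
Let $v''\ge v'$ be deterministic. Suppose that in both random models $v\le T\le T+L\le v''$ whenever $T<\infty$, and that both belong to $\cP_n$ with probability tending to one. Suppose also that the laws of $(N(x):x\le v'')$ under $\bP_0$ and $\bP_1$ are eventually within total variation distance $1/4$. Then $\cR_n\ge\delta/2$ for large $n$.
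\end{lemma}

\begin{proof}
Given $(N(x):x\le v'')$, the exceedances of $v''$ are i.i.d.\ Pareto with index $\alpha$ or $\alpha'$. The Kullback--Leibler divergence between these two laws is at most $\delta^2/(\alpha\alpha')$. On \eqref{env} there are at most $2\eta\delta^{-2}$ exceedances, and Pinsker's inequality bounds the distance between their joint laws by $\sqrt\eta/\alpha_0=1/10$. The samples are exchangeable, so their laws are within distance $1/4+1/10+o(1)$. If $\cR_n<\delta/2$, comparing a suitable estimator with $\alpha-\delta/2$ shows that this distance is at least $1/2-o(1)$.
\end{proof}

The process $(N(x):x\le v)$ has the same law under $\bP_0$ and $\bP_1$. Taking $v=v'=v''$ and $T=\infty$ therefore gives, for large $n$,
\begin{equation}\label{classical}
\cR_n\ge c_0k_*^{-1/2}/2 .
\end{equation}

Our first construction places thresholds on a lattice. Suppose that $0<\ell=o(v)$, and now put
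$$
B:=\lceil(v'-v)/\ell\rceil,\qquad x_i:=v+i\ell,\qquad v'':=x_B .
$$
We allow thresholds at $x_0,\ldots,x_{B-1}$, with overshoots in $(0,\ell)$. Then $X>x_i$ if and only if $H>x_i$ and $T\ge x_i$. Consider the law of $\min(X,x_{i+1})$ given $X>x_i$. When there is no threshold at $x_i$, call it $Q_i$ under $H^0$ and $Q_i'$ under $H^1$. A threshold of strength $\xi$ at $x_i$, for which $x_i+L$ has law $U$, changes $Q_i$ into $(1-\xi)Q_i+\xi U$, and likewise for $Q_i'$.

The strengths will be independent. The data below $x_i$ then carry no information on the strength at $x_i$. Given those data, the $N(x_i)$ values of $\min(X_j,x_{i+1})$ that exceed $x_i$ follow the mixture, over that strength, of the corresponding product laws.

Let $\bar\xi_i:=1-(x_{i+1}/x_i)^{-\delta}$, so that $\bar\xi_i\sim\delta\ell/x_i=o(\delta)$. The measures $Q_i$ and $(1-\bar\xi_i)Q_i'$ have the same atom at $x_{i+1}$. On $(x_i,x_{i+1})$ their difference has density
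$$
x^{-1}(x/x_i)^{-\alpha'}\left\{\alpha(x/x_i)^{-\delta}-\alpha'(1-\bar\xi_i)\right\},
$$
and the expression in braces lies between $\delta(1-\bar\xi_i)$ and $\delta+\alpha\bar\xi_i$. Hence
\begin{equation}\label{split}
Q_i=(1-\bar\xi_i)Q_i'+\bar\xi_iU_i ,
\end{equation}
where $U_i$ is a probability law on $(x_i,x_{i+1})$ with density $(1+o(1))/\ell$, uniformly in $i$. Let $U_i^\circ$ be the uniform law on that interval. For a signed measure $\nu$ put $\|\nu\|_i^2:=\int(d\nu/dQ_i)^2dQ_i$. On the interval $Q_i$ has density of order $1/x_i$, so
\begin{equation}\label{norms}
\|U_i-Q_i'\|_i^2+\|U_i^\circ-Q_i'\|_i^2\le Cx_i/\ell,\qquad\|U_i^\circ-U_i\|_i^2=o(x_i/\ell).
\end{equation}

\begin{lemma}\label{l5}
If $0<\ell=o(b(k_*))$ and $K\gg\sqrt{b(k_*)/\ell}$, then $\sqrt{k_*}\,\cR_n\to\infty$.
\end{lemma}

\begin{proof}
Fix $t>c_0$ and let $\delta=tk_*^{-1/2}$. Then $v\asymp b(k_*)$ and $v'/v$ is a constant larger than one. Hence $B\asymp b(k_*)/\ell\to\infty$, $x_i/\ell\asymp B$ and $\bar\xi_i\asymp\delta/B$. Let $A$ be a large constant, and put $\pi:=A/\sqrt B$. Below, $C$ may depend on $t$ but not on $A$.

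Under $\bP_0$ take $T=\infty$. Under $\bP_1$ let $L$ be uniform on $(0,\ell)$, and let the strength at $x_i$ be $\bar\xi_i/\pi$ with probability $\pi$, and zero otherwise. The expected number of finite thresholds is $A\sqrt B=o(K)$, and the expected sum of strengths is $O(\delta)$. So the model lies in $\cP_n$ with probability tending to one.

Put $\nu_\xi:=(1-\xi)Q_i'+\xi U_i^\circ-Q_i$. By \eqref{split},
$$
\nu_\xi=(\xi-\bar\xi_i)(U_i^\circ-Q_i')+\bar\xi_i(U_i^\circ-U_i).
$$
Let $\xi,\xi'$ be independent copies of the strength at $x_i$, and let $W$ be the inner product of $\nu_\xi$ and $\nu_{\xi'}$ associated with $\|\cdot\|_i$. Since $E\xi=\bar\xi_i$, \eqref{norms} gives
$$
EW=o\Big(\frac{\delta^2}B\Big),\qquad|W|\le\frac{C\delta^2}{A^2},\qquad EW^2\le\left(E\|\nu_\xi\|_i^2\right)^2\le\frac{C\delta^4}{A^2B}.
$$
Condition on the data below $v$. By \eqref{env} we may assume that $N(v)\le2nv^{-\alpha}\le C\delta^{-2}$. For $R\le N(v)$ and large $A$ we then have $R|W|\le1$. Given $N(x_i)=R$, the $\chi^2$ divergence of the mixture from $Q_i^{\otimes R}$ is
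$$
E(1+W)^R-1\le Ee^{RW}-1\le R\,EW+R^2EW^2\le\frac{o(1)+C/A^2}B .
$$
This also bounds the Kullback--Leibler divergence. By the chain rule, the divergence over all $B$ intervals is at most $o(1)+C/A^2$. For large $A$, Pinsker's inequality and Lemma \ref{l4} give $\sqrt{k_*}\,\cR_n\ge t/2$ eventually. Since $t$ is arbitrary, the lemma follows.
\end{proof}

The remaining constructions match moments. We use the following standard consequence of duality.

\begin{lemma}\label{l6}
Consider the polynomials $f$ of degree at most $m$. Each of the following functionals can be written as $\int f\,d(\nu_+-\nu_-)$, with positive measures $\nu_\pm$ on $[0,1]$ of equal mass:
\begin{enumerate}
\item[(i)] $f'(0)$, with each mass at most $m^2$;
\item[(ii)] $f(-s)-f(0)$, where $0<2m^2s\le1$, with each mass at most $2m^2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
A.~A.~Markov's inequality states that $\|f'\|\le2m^2\|f\|$ in the supremum norm on $[0,1]$; see Chapter 4 of \cite{DL93}. By Taylor's formula it gives $|f(-s)-f(0)|\le(e^{2m^2s}-1)\|f\|\le4m^2s\|f\|$. Apply the Hahn--Banach and Riesz theorems. The masses are equal because both functionals vanish on constants.
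\end{proof}

\begin{lemma}\label{l7}
There is a constant $C_1$ with the following property. If $\delta\ge c_0k_*^{-1/2}$, $\delta\log^3n\to0$ and $K\ge C_1n\delta^{1+1/r}\log n$, then $\cR_n\ge\delta/2$ for large $n$. Only models with $L=0$ are needed.
\end{lemma}

\begin{proof}
Take $\nu_\pm$ from Lemma \ref{l6}(i), and put $\nu_0:=\nu_-$, $\nu_1:=\nu_+$ and $v'':=v'$. Let $\theta(x):=mx^\alpha/(40n)$, which is $O(m\delta^2)=o(1)$ on $[v,v']$. Under $\bP_\iota$, draw a Poisson process on $(v,v']\times[0,1]$ with intensity
$$
\frac\delta{\theta(x)}\,\frac{dx}x\,\nu_\iota(dz).
$$
A point $(x,z)$ creates a threshold at $x$ with strength $z\theta(x)$. The total masses of the two intensities sum to at most
$$
\Lambda:=80m\delta nv^{-\alpha}/\alpha\asymp n\delta^{1+1/r}\log n\longrightarrow\infty .
$$
Choose $C_1$ so that $K\ge3\Lambda$. The expected sum of strengths is at most $m^2\delta\log(v'/v)\to0$. Hence both models lie in $\cP_n$ with probability tending to one.

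The Poisson process has independent increments, so under $\bP_\iota$ the process $(N(x):v\le x\le v')$ is Markov. With respect to $dx/x$, it jumps from $R$ to $R-j$ at rate
$$
\lambda_\iota(j)=(\alpha-\iota\delta)R\,\one(j=1)+\frac\delta\theta\int\binom Rj(z\theta)^j(1-z\theta)^{R-j}\,\nu_\iota(dz),
$$
where $\theta=\theta(x)$ and $1\le j\le R$. The integrand equals $\sum_{l\ge j}(-1)^{l-j}\binom Rl\binom lj(z\theta)^l$. In $\lambda_1(j)-\lambda_0(j)$ the term $l=1$ contributes $\delta R\,\one(j=1)$, which cancels the difference between the indices exactly. The terms $2\le l\le m$ vanish. If $R\le2nx^{-\alpha}$, then $2R\theta\le m/10$, and
$$
\sum_j|\lambda_1(j)-\lambda_0(j)|\le\frac{2m^2\delta}\theta\sum_{l>m}\frac{(2R\theta)^l}{l!}\le\frac{2m^2\delta}\theta\sum_{l>m}\Big(\frac e{10}\Big)^l\le\frac{2m^2\delta}\theta e^{-m}.
$$
Start the two processes together at $v$, and couple them so that common jumps of size $j$ occur at rate $\min\{\lambda_0(j),\lambda_1(j)\}$. The probability that they separate while $N(x)\le2nx^{-\alpha}$ is at most $\Lambda e^{-m}=O(m\delta)\to0$. By \eqref{env}, they agree on all of $[v,v']$ with probability tending to one. Apply Lemma \ref{l4}.
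\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The first claim is \eqref{classical}. If $K=O(K_*(k_*))$, then Lemma \ref{l3} with $k=\lceil k_*\rceil$ gives $\cR_n=O(k_*^{-1/2})$.

Otherwise there is a subsequence along which either $K\gg\sqrt{b(k_*)/\ell}$ or $K\gg\sqrt{k_*}\log k_*$. In the first case use Lemma \ref{l5}. In the second, Lemma \ref{l7} applies to $\delta=tk_*^{-1/2}$ for every fixed $t\ge c_0$, since $n\delta^{1+1/r}=t^{1+1/r}\sqrt{k_*}$. In both cases $\sqrt{k_*}\,\cR_n\to\infty$ along the subsequence. The overshoots used in these lemmas are independent of $(H,T)$, and are zero or uniform.
\end{proof}

\section{Beyond the critical number}\label{sec:beyond}
The same tools show how the accuracy deteriorates for larger $K$. For $0<\kappa<1/(1+\alpha_1)$, define $\tau(\kappa):=\max_{y\ge\kappa}f_\kappa(y)$, where
$$
f_\kappa(y):=\min\left\{\alpha_1ry,\ \frac{1-\alpha_1y}2,\ \frac{1-\alpha_1y+y}2-\kappa,\ 1-\alpha_1y-\kappa\right\}.
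$$
The four terms are the exponents of the bias, the sampling error and the two effects of the thresholds, when one estimates at the level $n^y$.

\begin{theorem}\label{t3}
{\rm(i)} If $\ell=0$, $np=o(k_*)$ and $K\le n^{1-\epsilon}$ for some $\epsilon>0$, then
$$
\cR_n\asymp n^{-r/(2r+1)}+\left(\frac K{n\log n}\right)^{r/(r+1)}.
$$
{\rm(ii)} Let $\ell=1$, $np=O(1)$ and $K=\lfloor n^\kappa\rfloor$, and recall that in $\cP_n$ the law of $L$ may depend on $T$. If $0<\kappa<1/(1+\alpha_1)$, then $\tau(\kappa)>0$ and $\cR_n=n^{-\tau(\kappa)+o(1)}$. If $\kappa\ge1/(1+\alpha_1)$, then $\cR_n=n^{-o(1)}$.
\end{theorem}

Thus exact caps allow a polynomial rate for any $K\le n^{1-\epsilon}$, while overshoots of size one rule it out from $K=n^{1/(1+\alpha_1)}$ onwards.

\begin{proof}
(i) Call the right side $\psi$. Lemma \ref{l3} with $k=\lceil n\psi^{1/r}\rceil\ge k_*$ gives $\cR_n=O(\psi)$. For the lower bound let $\delta:=\{K/(C_1n\log n)\}^{r/(r+1)}$. Use Lemma \ref{l7} if $\delta\ge c_0k_*^{-1/2}$, and \eqref{classical} otherwise.

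(ii) Write $\alpha=\alpha_1$, and first let $\kappa<1/(1+\alpha)$. Since $f_\kappa(\kappa)>0$, the definition gives
\begin{equation}\label{tau}
0<\tau(\kappa)\le\min\left\{\frac r{2r+1},\ 1-(1+\alpha)\kappa\right\}.
\end{equation}
A maximizer $y_0$ of $f_\kappa$ on $[\kappa,\infty)$ satisfies $\alpha ry_0\ge(1-\alpha y_0-y_0)/2$. Otherwise the first term of $f_\kappa(y_0)$ would be strictly the smallest, and $f_\kappa$ would increase at $y_0$. For $y$ slightly larger than $y_0$ we therefore have
$$
\kappa<\min(y,1-\alpha y),\qquad\alpha ry>(1-\alpha y-y)/2 .
$$
These inequalities give \eqref{eps} for $k=\lceil n^{1-\alpha y}\rceil$ and $\omega=1$. By Lemma \ref{l3}, $\cR_n=O(n^{-f_\kappa(y)})$. Letting $y\downarrow y_0$ proves the upper bound.

If $\tau(\kappa)=r/(2r+1)$, the lower bound is \eqref{classical}. Otherwise fix $t$ strictly between these two numbers, and use the lattice construction with $\delta=n^{-t}$. Put
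$$
n_i:=nx_i^{-\alpha},\qquad\theta_i:=\max\{n_i^{-1},(n_ix_i)^{-1/2}\}=o(1),\qquad s_i:=\bar\xi_i/\theta_i .
$$
We choose independent variables $z_i$ as follows. If $2m^2s_i>1$, let $z_i=0$ under both $\bP_0$ and $\bP_1$. Otherwise take $\nu_\pm$ from Lemma \ref{l6}(ii) with $s=s_i$. Under $\bP_0$, let the law of $z_i$ be proportional to $\nu_+$ plus a unit mass at $0$. Under $\bP_1$, let it be proportional to $\nu_-$ plus a unit mass at $-s_i$. In all cases $|z_i|\le1$, and the first $m$ moments of $z_i$ agree under $\bP_0$ and $\bP_1$.

Let $x_i+L$ have law $U_i$ given $T=x_i$. Give $x_i$ the strength $\theta_iz_i/(1-\bar\xi_i)$ under $\bP_0$, and $\bar\xi_i+\theta_iz_i$ under $\bP_1$. By \eqref{split}, the law of $\min(X,x_{i+1})$ given $X>x_i$ is in both cases
$$
Q_i+\theta_iz_i(U_i-Q_i').
$$
Its $R$-fold product has density $\sum_l(\theta_iz_i)^lF_l$ with respect to $Q_i^{\otimes R}$. Here $F_l$ is the $l$th elementary symmetric polynomial in $R$ independent copies of $d(U_i-Q_i')/dQ_i$. Under $Q_i$ that variable has mean zero, first absolute moment at most $2$, and variance at most $Cx_i$ by \eqref{norms}. For $R\le2n_i$, therefore,
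$$
\theta_i^lE|F_l|\le\theta_i^l\min\left\{\binom Rl2^l,\ \binom Rl^{1/2}(Cx_i)^{l/2}\right\}\le\frac{C^l}{\sqrt{l!}} .
$$
The two mixtures are thus within distance $\sum_{l>m}C^l/\sqrt{l!}$, which decays faster than every power of $n$. There are $O(n^{1/\alpha})$ intervals, and $N(x_i)\le2n_i$ on \eqref{env}. Coupling one interval after another shows that the distance in Lemma \ref{l4} tends to zero.

It remains to check Assumption B. The expected sum of strengths is $O(m^2\sum_i\bar\xi_i)=O(\delta\log^3n)\to0$. Writing $x_i=n^y$, the strength at $x_i$ is nonzero with probability at most
$$
\min(1,2m^2s_i)\le\frac{Cm^2}{x_i}\min\{x_i,\ \delta\sqrt{n_ix_i},\ \delta n_i\}=\frac{Cm^2}{x_i}\,n^{\phi(y)},
$$
where $\phi(y):=\min\{y,\,(1-\alpha y+y)/2-t,\,1-\alpha y-t\}$. Up to $o(1)$, the exponent $y$ lies in $[t/(\alpha r),(1-2t)/\alpha]$. If $\phi(y)\ge\kappa$ at a point of this interval, then $y\ge\kappa$ and $f_\kappa(y)\ge t>\tau(\kappa)$, which is impossible. So the maximum of $\phi$ on the interval is less than $\kappa$. Since $\sum_i1/x_i=O(\log n)$, the expected number of thresholds is $o(K)$. Lemma \ref{l4} gives $\cR_n\ge n^{-t}/2$ eventually, and we let $t\downarrow\tau(\kappa)$.

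Finally, $\cR_n$ is nondecreasing in $K$ and at most $\alpha_1$. The last claim follows from \eqref{tau} on letting $\kappa\uparrow1/(1+\alpha)$.
\end{proof}

\section{Using the results in practice}\label{sec:practice}
The rule \eqref{khat} should not be applied unchanged to pooled data. Let $P(H>x)=x^{-\alpha}$, $L=0$, $M_n\to\infty$ and $nM_n^{-\alpha}\to\infty$. Put $t_n:=\{(\gamma M_n)^{-\alpha}/2\}^\beta$, and let $T$ equal $2t_n^{-1/\alpha}$ or $M_n$ with equal probabilities. Then $\hat k_n\sim nt_n$ and $X_{(\hat k_n)}\sim t_n^{-1/\alpha}$ in probability. Since $kh(k,n)=\int_{X_{(k)}}^\infty N(x)\,dx/x$, the statistic $h(\hat k_n,n)$ converges in probability to
$$
\int_1^2x^{-\alpha-1}dx+\frac12\int_2^\infty x^{-\alpha-1}dx=\frac{1-2^{-\alpha-1}}\alpha .
$$

Under assumptions A and C, Theorem \ref{t1} covers the range of truncation levels in Theorem 3.1 of the arXiv version of \cite{C11}. With $p=P(H>M_n)$ and second order parameter $-r$, the hypotheses there imply $np^{2-\beta}\to0$ and $r>(1-\beta)/\beta$. The choice $k=\lceil n^{2(1-\beta)/(2-\beta)}\rceil$ then satisfies $np^\beta\ll k\ll k_*$, so the norming is of larger order than $\hat k_n^{1/2}$. An unbounded overshoot with a fixed law and all moments finite is also covered, by taking $\ell=n^\epsilon$ for small $\epsilon>0$. Indeed, $\max_jL_j\le n^\epsilon$ with probability tending to one.

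Some limitations remain. The estimator needs upper bounds for $K$ and $\ell$, and we have not studied a choice of $k$ that adapts to $r$. Assumption A constrains the density, which second order regular variation does not. The logarithmic gain in \eqref{Kstar} appears only in very large samples: with our constants, $d=1$ whenever $k\le e^{20}$. Finally, we have not determined the logarithmic factors in Theorem \ref{t3}(ii), nor whether its exponent is unchanged when all thresholds share one overshoot law.

\end{document}
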